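\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\wto}{\stackrel{w}{\to}}
\newcommand{\eps}{\varepsilon}

\title{Joint Continuity of Non-Parametric Bayesian Calibration:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prasadan, Estep, and Bingham gave sufficient conditions under which the solution of the statistical calibration problem, for a fixed computer model and prior, converges along weakly convergent input distributions. We let the model and the prior vary as well, and we determine exactly which input distributions are points of continuity. Almost every contour selected by the limit must be a single point, or be regular, or have infinite co-area mass and exactly one critical point. The limiting solution is explicit in all cases. We also compute the size of the discontinuity for a fixed model and find the sharp smoothness needed for continuity at all inputs with a density. For a generic scalar model of three or more parameters, perturbed in $C^2$, no condition on the limit is needed.
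\end{abstract}

\noindent\textbf{Key words.} Bayesian calibration, critical points, disintegration of measures, stochastic inverse problems, surrogate models

\noindent\textbf{MSC codes.} 60A10, 60B10, 28A50, 62G05

\section{Introduction}

A computer model $Q$ maps physical parameters in a set $\Lambda\subset\RR^n$ to outputs in $\RR^m$. When the parameters change from trial to trial, they follow an unknown trial-generating distribution (TGD), and an experiment reveals only its pushforward by $Q$. The Statistical Calibration Problem (SCP) asks for a distribution on $\Lambda$ with the same pushforward. Since $Q$ is usually many-to-one, a prior is used to decide how mass is spread along each contour of $Q$ \cite{BJW,Shi}.

All three ingredients of this procedure are inexact in practice. The TGD drifts or concentrates as an experiment is refined, the prior is a modeling choice, and $Q$ is replaced by a discretization or an emulator. One would like to know when small simultaneous changes in all three cause only a small change in the solution. The weak topology is the natural one for the TGD, since it allows random parameters to approach deterministic ones.

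The closest result is the main theorem of Prasadan, Estep, and Bingham \cite[Theorem 4.1]{PEB}. For a fixed model and prior, it gives weak convergence of the solutions when the TGDs converge weakly. It assumes that contours are transverse to $\partial\Lambda$, and that the limiting data do not charge the zero set, or infinitely many other prescribed level sets, of the prior predictive density. The limit is identified for data with a density, for certain point masses, and for finite mixtures of these. The authors ask which other limits are allowed, whether the restrictions can be made less dependent on the prior, and how the solution depends on $Q$.

Other work addresses parts of these questions. Butler, Jakeman, and Wildey \cite{BJW} prove total variation stability in the data and in the prior. Approximate models are treated in \cite{BJW2,BWZ}, for a fixed data density and under boundedness and equicontinuity hypotheses on the approximate predictive densities. For a fixed map, conditioning on shrinking sets and the continuity of disintegrations go back to Tjur \cite{Tjur}; see also \cite{PR}, and \cite{DPC} for the conditional density at regular values. To our knowledge, no necessary and sufficient condition for joint continuity was known.

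Our contributions are as follows. First, for a fixed model we compute the exact size of the possible discontinuity (Theorem \ref{thm:fixed}). This sharpens \cite[Theorem 4.1]{PEB} and identifies its limit. Our main result, Theorem \ref{thm:main}, then lets the TGD, the prior, and the model vary together. It characterizes the points of continuity by a geometric condition on contours, which is the same for all continuous positive priors. We show that the Lipschitz norm on model errors cannot be replaced by a weaker H\"older or Sobolev norm (Proposition \ref{prop:norm}), and that $C^{n-m,1}$ is the sharp H\"older class for continuity at all TGDs with a density (Theorem \ref{thm:smooth}). Finally, for scalar outputs we determine which critical points become harmless under $C^2$ perturbations (Theorem \ref{thm:scalar}). It follows that a generic scalar model with $n\ge3$ gives joint continuity at \emph{every} TGD (Corollary \ref{cor:generic}).

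\section{Review of the SCP}\label{sec:review}

Throughout, $1\le m\le n$ and $d=n-m$. We write $|A|$ for Lebesgue measure, $\cH^d$ for Hausdorff measure, and $\chi_A$ for an indicator. For a measure $\kappa$, we write $R\kappa$ for its pushforward by $R$ and $\kappa(f)=\int f\,d\kappa$. The Borel probability measures on $\Lambda$ form $\cP(\Lambda)$. For sets $E_i\subset\RR^m$, the notation $E_i\to q$ means $\sup_{q'\in E_i}|q'-q|\to0$. The following assumptions hold in every result.

\begin{assumption}\label{a:domain}
$\Lambda$ is compact, equals the closure of its interior, and has $|\partial\Lambda|=0$.
\end{assumption}

\begin{assumption}\label{a:map}
$Q$ is continuous on an open set $U\supset\Lambda$. The open set $W\subset U$ of points near which $Q$ is $C^1$, with Jacobian $J_Q$ of rank $m$, contains almost every point of $\Lambda$.
\end{assumption}

\begin{assumption}\label{a:prior}
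The prior $\Pi\in\cP(\Lambda)$ has an almost everywhere continuous density $\rho$.
\end{assumption}

These are the standing assumptions of \cite[Section 4]{PEB} in the form we need, with the continuity of $Q$ made explicit and without transversality to $\partial\Lambda$.

A \emph{model} is a continuous map $R\colon\Lambda\to\RR^m$ under which Lebesgue null sets have null preimages. A data distribution $\nu$ is \emph{admissible} for $R$ and $\Pi$ if $\nu\ll R\Pi$. The SCP solution is then
\begin{equation}\label{eq:solution}
S(R,\Pi,\nu)=\Big(\frac{d\nu}{d(R\Pi)}\circ R\Big)\,\Pi .
\end{equation}
It is affine in $\nu$, and its pushforward by $R$ is $\nu$. A TGD $P$ is admissible if $RP$ is, and its solution is $\hat P=S(R,\Pi,RP)$. When $Q\Pi$ has an a.e.\ positive density on $\cD=Q(\Lambda)$, as in \cite{PEB}, the admissible TGDs for $Q$ are exactly those whose pushforward has a density.

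Let $F_q=\Lambda\cap Q^{-1}(q)$ be the contour at $q$. Points of $\Lambda\setminus W$ are called \emph{critical}. Let $G$ be the set of points of $W\cap\inte\Lambda$ at which $\rho$ is continuous, so that $|\Lambda\setminus G|=0$. Define
\[
\tau_q=\frac{\cH^d|_{W\cap Q^{-1}(q)}}{\sqrt{\det J_QJ_Q^T}},\qquad
\sigma_q=\rho\,\chi_G\,\tau_q,\qquad
\tilde\rho(q)=\sigma_q(\Lambda)\in[0,\infty],
\]
and put $K_q=\sigma_q/\tilde\rho(q)$ when $0<\tilde\rho(q)<\infty$. The co-area formula \cite{EG} gives $\Pi=\int\sigma_q\,dq$. Thus $Q$ is a model, $\tilde\rho$ is a density of $Q\Pi$, and $K_q$ is a version of the conditional prior. The function $\tilde\rho$ is the surface integral $\tilde\rho_{p,\cD}$ of \cite{PEB}, with the convention that points outside $G$ are discarded.

If $R$ is continuous and $\Pi(R\in E)>0$, we call $\Pi(\,\cdot\mid R\in E)$ a \emph{slab}. For a model $R$, the density of a mixture of slabs with respect to $\Pi$ is a function of $R$. By \eqref{eq:solution}, such a mixture is the solution for its own pushforward.

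\section{Weak Continuity for a Fixed Model}\label{sec:fixed}

We first hold $Q$ and $\Pi$ fixed. The relevant quantity is the upper semicontinuous function
\[
\bar\rho(q)=\lim_{\eps\downarrow0}\ \operatorname*{ess\,sup}_{B(q,\eps)}\tilde\rho .
\]
Lemma \ref{lem:slab}, applied to balls, shows that $\bar\rho\ge\tilde\rho$ everywhere. Total variation distance means the supremum of the difference over Borel sets. All proofs are in the appendices.

\begin{theorem}[Size of the Discontinuity]\label{thm:fixed}
Let $P^*\in\cP(\Lambda)$ and $\nu=QP^*$, and suppose that $0<\tilde\rho<\infty$ $\nu$-a.e. Put
\[
\hat P^*=\int K_q\,d\nu(q),\qquad \Delta=\int\Big(1-\frac{\tilde\rho}{\bar\rho}\Big)d\nu .
\]
If $\nu_i\wto\nu$ are admissible, then every weak cluster point of $S(Q,\Pi,\nu_i)$ is within total variation distance $\Delta$ of $\hat P^*$. For some such sequence, every cluster point is at distance exactly $\Delta$. If $P^*(G)=1$, that sequence can be written as $\nu_i=QP_i$ with $P_i\wto P^*$.
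\end{theorem}

So the solutions converge to $\hat P^*$ for all admissible data sequences if and only if $\tilde\rho=\bar\rho$ $\nu$-a.e. The proof of \cite[Theorem 4.1]{PEB} uses that the surface integrals are bounded and continuous on $\cD$, citing \cite[Theorem 3.8]{Shi}. Continuity of $\tilde\rho$ gives $\Delta=0$. Hence the condition of \cite{PEB} on the level sets $\{\tilde\rho=1/k\}$ is unnecessary, and the limit is always $\hat P^*$. This includes the countable mixtures of point masses left open there. Section \ref{ex:jump} shows that $\tilde\rho$ can jump at a critical value, so its continuity has to be treated as a hypothesis.

\section{Joint Weak Continuity}\label{sec:joint}

In this section $\rho$ is bounded. We consider models $Q_i$ and priors $\Pi_i$ with densities $\rho_i$ such that
\begin{equation}\label{eq:conv}
\|Q_i-Q\|_{\Lip}\to0,\qquad \sup_\Lambda|\rho_i-\rho|\to0 .
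\end{equation}
Here $\|h\|_\Lip$ is the sum of the supremum norm and the Lipschitz constant of $h$ on $\Lambda$. This covers $C^1$ convergence near $\Lambda$, and it also allows piecewise linear surrogates.

\begin{definition}\label{def:stable}
A value $q\in\cD$ is \emph{stable} if one of the following holds.
\begin{itemize}
\item[(S1)] $F_q$ is a single point $x$.
\item[(S2)] $F_q$ contains no critical point, $\tilde\rho(q)>0$, and $\cH^d(F_q\setminus G)=0$.
\item[(S3)] $F_q$ contains exactly one critical point $x$, and $\tilde\rho(q)=\infty$.
\end{itemize}
In case (S2), $\tilde\rho(q)<\infty$ by compactness, so $K_q$ is already defined. In cases (S1) and (S3) we set $K_q=\delta_x$.
\end{definition}

The converse statements need one more assumption. It allows boxes and all other convex bodies.

\begin{assumption}\label{a:converse}
$m<n$, $\Lambda$ has Lipschitz boundary, $Q\in C^1(U)$, and $\rho$ is continuous and positive on $\Lambda$.
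\end{assumption}

\begin{theorem}[Joint Weak Continuity]\label{thm:main}
Let $P^*$ be any probability measure on $\Lambda$.
\begin{itemize}
\item[(a)] Suppose that $QP^*$-almost every value is stable. Let $Q_i,\Pi_i$ satisfy \eqref{eq:conv}, and let $P_i\wto P^*$ be admissible for $Q_i,\Pi_i$. Then
\begin{equation}\label{eq:limit}
S(Q_i,\Pi_i,Q_iP_i)\wto\int K_q\,d(QP^*)(q).
\end{equation}
The same holds with $Q_iP_i$ replaced by any admissible data $\nu_i\wto QP^*$.
\item[(b)] Suppose that Assumption \ref{a:converse} holds and the hypothesis of \textup{(a)} fails. Then there are polynomial models $Q_i\to Q$ in $C^1(\Lambda)$, and TGDs $P_i\wto P^*$ with densities, such that $S(Q_i,\Pi,Q_iP_i)$ has no weak limit.
\end{itemize}
\end{theorem}

Under Assumption \ref{a:converse}, condition (S2) says that the contour has no critical point, enters $\inte\Lambda$, and meets $\partial\Lambda$ in an $\cH^d$-null set. Tangencies and corners are permitted. Condition (S3) says that there is one critical point and $\tau_q(\Lambda)=\infty$. Thus the set of points of continuity does not depend on the prior. Cases (S1) and (S3) give convergence at values where $\tilde\rho$ vanishes or is infinite, which the argument of \cite{PEB} does not reach.

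If the norm in \eqref{eq:conv} is weakened, the prior can lose all influence on the limit.

\begin{proposition}[Weaker Norms]\label{prop:norm}
Under Assumption \ref{a:converse}, let $P^*\in\cP(\Lambda)$. There are polynomial models $Q_i$ converging to $Q$ in $C^{0,\alpha}$ for all $\alpha<1$ and in $W^{1,p}$ for all $p<\infty$, and admissible TGDs $P_i\wto P^*$, such that $S(Q_i,\Pi,Q_iP_i)\wto P^*$.
\end{proposition}

We next consider limits that are themselves admissible, as in \cite[Theorem 4.2]{PEB}. The right side of \eqref{eq:limit} is then the SCP solution for $P^*$.

\begin{theorem}[Sharp Smoothness]\label{thm:smooth}
Let $m<n$.
\begin{itemize}
\item[(a)] If $Q$ is of class $C^{n-m,1}$, then Theorem \ref{thm:main}\textup{(a)} applies to every admissible $P^*$.
\item[(b)] For each $\alpha\in(0,1)$ there is a $Q\in C^{n-m,\alpha}$, satisfying Assumptions \ref{a:domain}--\ref{a:converse} on $[0,1]^n$ with the uniform prior, with the following property. For every $P^*$ with a density there are admissible $P_i\wto P^*$ such that every cluster point of $S(Q,\Pi,QP_i)$ is singular with respect to $S(Q,\Pi,QP^*)$.
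\end{itemize}
\end{theorem}

When the models converge in $C^2$, some critical points become harmless. Let $m=1$, $n\ge2$, and $Q\in C^2(U)$, and let $Z_q$ be the set of critical points in $F_q$. Consider the condition
\begin{itemize}
\item[(H)] $\cH^{n-2}(Z_q)=0$, and at each point of $Z_q$ the Hessian of $Q$ has at least two positive or at least two negative eigenvalues.
\end{itemize}

\begin{theorem}[Scalar Outputs]\label{thm:scalar}
Let $m=1$, $n\ge2$, and $Q\in C^2(U)$.
\begin{itemize}
\item[(a)] If $\tilde\rho(q)>0$, $\cH^{n-1}(F_q\setminus G)=0$, and \textup{(H)} holds, then $\tilde\rho(q)<\infty$. For models converging to $Q$ in $C^2$ near $\Lambda$, Theorem \ref{thm:main}\textup{(a)} remains true when all such values are counted as stable.
\item[(b)] Under Assumption \ref{a:converse}, suppose that $0<\tilde\rho(q)<\infty$, $Z_q\subset\inte\Lambda$, and \textup{(H)} fails. Then there are models $Q_i\to Q$ in $C^2$ and admissible $\nu_i\wto\delta_q$ such that $S(Q_i,\Pi,\nu_i)$ does not converge to $K_q$.
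\end{itemize}
\end{theorem}

\begin{corollary}[Generic Continuity at Every TGD]\label{cor:generic}
Under Assumption \ref{a:converse}, let $m=1$, $n\ge3$, $Q\in C^2(U)$, and let $\inte\Lambda$ be connected. For almost every $\theta\in\RR^n$, the model $Q^\theta(\lambda)=Q(\lambda)+\theta\cdot\lambda$ satisfies \eqref{eq:limit} for every $P^*\in\cP(\Lambda)$, whenever $Q_i\to Q^\theta$ in $C^2$ near $\Lambda$, $\rho_i\to\rho$ uniformly, and $P_i\wto P^*$ are admissible.
\end{corollary}

\section{Examples}

\subsection{Two Models from the Literature}
The simulation in \cite{PEB} uses $Q=\lambda_1^2+3\lambda_2^2$ on $[-5,5]^2$ with a truncated Gaussian prior. The value $0$ satisfies (S1). Every $q\in(0,100)$ satisfies (S2), including $25$ and $75$, where the ellipse is tangent to the boundary. The contour at $100$ consists of the four corners and is unstable. Joint continuity therefore holds at $P^*$ exactly when $P^*$ has no atom at a corner.

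The concrete strength model of \cite{PEB} is $Q(a,b)=a\,(0.3)^b$ on $[4,14]\times[-3,-0.1]$. Both partial derivatives are nonzero. The two extreme values satisfy (S1) and all other values satisfy (S2). Joint continuity holds at every TGD.

\subsection{A Saddle}
Let $Q=\lambda_1\lambda_2$ on $[-1,1]^2$ with the uniform prior. The value $0$ satisfies (S3), because $\int_0^1dt/t=\infty$. If the TGDs concentrate at $(1/2,0)$, the solutions concentrate at the origin. This remains true under every perturbation satisfying \eqref{eq:conv}.

\subsection{A Local Minimum}\label{ex:jump}
Let $s=|\lambda|^2$ and $Q=s(2-s)$ on the disc $\{s\le3\}\subset\RR^2$. Under the uniform prior, $s$ is uniform. Let $\upsilon$ be the uniform law on the circle $\{s=2\}$. For $0<q<1$, the measure $K_q$ gives equal weight to the two circles $s=1\pm\sqrt{1-q}$. For $q<0$ there is only one circle. Hence $K_q\wto\frac12(\delta_0+\upsilon)$ as $q\downarrow0$, while $K_q\wto\upsilon$ as $q\uparrow0$.

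Uniform distributions on small discs that approach $(\sqrt2,0)$ alternately from inside and outside the circle therefore have divergent solutions. Here the model is fixed, $\tilde\rho(0)=1/6$ is positive, and the contours involved stay away from $\partial\Lambda$. We have $\bar\rho(0)=1/3$ and $\Delta=1/2$. The nondegenerate local minimum, and with it the jump, survives every small linear tilt of $Q$. Thus Corollary \ref{cor:generic} fails for $n=2$.

\section{Discussion}

Under Assumption \ref{a:converse}, Theorem \ref{thm:main} decides joint continuity at every TGD by inspection of the contours of $Q$. It requires no estimates on the predictive densities of the surrogates. Proposition \ref{prop:norm} shows that uniform accuracy of a surrogate does not by itself guarantee an accurate calibration.

Our results do not give rates of convergence in $Q$, and that part of the question in \cite{PEB} is not addressed here. We also do not know the analogue of condition (H) for vector outputs, or for perturbations in $C^k$ with $k\ge3$.

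\appendix

\section{Proofs for section \ref{sec:fixed}}

We use the three lemmas of Appendix \ref{app:slabs}, whose proofs do not rely on any other result of the paper.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $f\ge0$ be continuous, let $0<\tilde\rho(q)<\infty$, and let $E_i\to q$ be balls. Every limit point of $a_i=\Pi(Q\in E_i)/|E_i|$ lies in $[\tilde\rho(q),\bar\rho(q)]$. Lemma \ref{lem:slab} then gives
\[
\liminf_i\Pi(f\mid Q\in E_i)\ge\sigma_q(f)/\bar\rho(q).
\]
By Lemma \ref{lem:mix}, every cluster point of the solutions dominates $\int(\tilde\rho/\bar\rho)K_q\,d\nu$. This measure has mass $1-\Delta$ and is also dominated by $\hat P^*$. The upper bound follows.

For sharpness, let $0<\tilde\rho(q)<\infty$ and define
\[
E_i(q)=\big\{q'\in B(q,1/i):\tilde\rho(q')>(1-1/i)\min(\bar\rho(q),i)\big\},\qquad
\kappa_{i,q}=\Pi(\,\cdot\mid Q\in E_i(q)).
\]
The set $E_i(q)$ has positive measure, and $\kappa_{i,q}$ is measurable in $q$ by Fubini's theorem. The mixture $\hat P_i=\int\kappa_{i,q}\,d\nu(q)$ is the solution for $\nu_i=Q\hat P_i$, and $\nu_i\wto\nu$. Moreover $\Pi(Q\in E_i(q))/|E_i(q)|\to\bar\rho(q)$. Let $C_q$ be the compact set of cluster points of $(\kappa_{i,q})_i$. By Lemma \ref{lem:slab}, every $\kappa\in C_q$ has $\kappa(G)=\tilde\rho(q)/\bar\rho(q)$.

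Let $\hat P$ be a cluster point of $\hat P_i$. Let $A\subset G$ be compact, and take continuous $f_k\downarrow\chi_A$. The reverse Fatou lemma gives
\[
\hat P(A)\le\hat P(f_k)\le\int\max_{\kappa\in C_q}\kappa(f_k)\,d\nu(q).
\]
By compactness of $C_q$, the integrand decreases to $\max_{C_q}\kappa(A)\le\tilde\rho(q)/\bar\rho(q)$. Inner regularity gives $\hat P(G)\le1-\Delta$. Since $\hat P^*(G)=1$, the distance is at least $\Delta$.

Finally, suppose $P^*(G)=1$. Draw $X\sim P^*$ and, given $X$, draw $Y_i\sim Q\kappa_{i,Q(X)}$. Let $X_i$ be a measurably chosen nearest point to $X$ in the compact set $F_{Y_i}$. We have $|Y_i-Q(X)|\le1/i$, and $Q$ is an open map near each point of $G$. Hence $X_i\to X$ almost surely. The law $P_i$ of $X_i$ satisfies $QP_i=\nu_i$ and $P_i\wto P^*$.
\end{proof}

\section{Proofs for section \ref{sec:joint}}

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
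Uniform convergence of $Q_i$ gives $Q_iP_i\wto QP^*$, so it suffices to treat general data. The map $q\mapsto K_q$ is Borel on the set of stable values. Indeed, $q\mapsto\sigma_q$ is Borel, and by compactness the point $x$ depends continuously on $q$ within each of the cases (S1) and (S3).

By Lemma \ref{lem:mix}, applied to $f$ and $-f$, it is enough to prove that $\Pi_i(\,\cdot\mid Q_i\in E_i)\wto K_q$ for stable $q$ and balls $E_i\to q$. Pass to a subsequence along which these slabs converge to some $\kappa$ and the numbers $a_i$ of Lemma \ref{lem:slab} converge to some $a\in[\tilde\rho(q),\infty]$. Uniform convergence of $Q_i$ shows that $\kappa$ is carried by $F_q$. This settles (S1).

In case (S2), $F_q\subset W$, so Lemma \ref{lem:slab} gives $\kappa\ll\tau_q$. Hence $\kappa(G)=1$. Since $\kappa|_G=\sigma_q/a$, we get $a=\tilde\rho(q)$ and $\kappa=K_q$.

In case (S3), $a=\infty$, so $\kappa(W)=0$. The only point of $F_q\setminus W$ is $x$, and so $\kappa=\delta_x$.
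\end{proof}

\subsection{Necessity}

Assumption \ref{a:converse} is in force in this subsection, so $G=W\cap\inte\Lambda$. After a cutoff away from $\Lambda$, we may assume $Q\in C_c^1(\RR^n)$. Fix a smooth function $\zeta$, equal to $1$ on the closed unit ball and supported in $B(0,2)$, and put $\zeta_{x,r}=\zeta((\cdot-x)/r)$.

Cover $\partial\Lambda$ by finitely many open sets, in the $k$th of which $\Lambda$ is the region above a Lipschitz graph in a direction $e_k$. Take smooth $\psi_k\ge0$, compactly supported in these sets, with $\sum\psi_k>0$ on $\partial\Lambda$. Put $\Phi_t=\mathrm{id}+t\sum\psi_ke_k$. For small $t>0$ this is a diffeomorphism, and adding the terms one at a time shows that $\Phi_t(\Lambda)\subset\inte\Lambda$. Also $Q\circ\Phi_t^{\pm1}\to Q$ in $C^1$ as $t\to0$.

For $q\in\cD$, let $L_q$ be the set of weak limits of slabs $\Pi(\,\cdot\mid Q+h_j\in E_j)$, where $\|h_j\|_\Lip\to0$ and $E_j\to q$ are compact. We do not require $Q+h_j$ to be a model. Each $L_q$ is nonempty, since $\Pi$ has full support. A diagonal argument shows that $\{(q,\kappa):\kappa\in L_q\}$ is closed. We first show that $L_q$ detects instability, and then realize its elements with polynomial models and prescribed TGDs.

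\begin{lemma}\label{lem:two}
If $q\in\cD$ is not stable, then $L_q$ has at least two elements.
\end{lemma}

\begin{proof}
Write
\[
B_\eps=\bar B(q,\eps),\qquad
\tau^\eps(A)=\frac{|A\cap Q^{-1}(B_\eps)|}{|B_\eps|},\qquad
a_\eps(R)=\frac{\Pi(R\in B_\eps)}{|B_\eps|}.
\]
By Lemma \ref{lem:local}, $\tau^\eps\to\tau_q$ vaguely on $W$. Suppose $A$ is compact and $A\cap Q^{-1}(q)\subset W$. Then $A\cap Q^{-1}(B_\eps)$ is a compact subset of $W$ for small $\eps$. Hence, for continuous $g\ge0$,
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\int_Ag\,d\tau^\eps\le\int_Ag\,d\tau_q .
\end{equation}

\emph{Step 1: a critical point $x\in F_q$ gives $\delta_x\in L_q$.}
Let $T$ be the first-order Taylor polynomial of $Q$ at $x$, and put $R=Q+\zeta_{x,r}(T-Q)$. Then $\|R-Q\|_\Lip\to0$ as $r\to0$. The compact set $E=T(\bar B(x,r))$ is Lebesgue null, because $J_Q(x)$ has rank less than $m$. The event $\{R\in E\}$ contains $\Lambda\cap B(x,r)$, which has positive measure. Its part outside $B(x,2r)$ is null, since there $R=Q$. So the slab is carried by $B(x,2r)$, and $\delta_x\in L_q$.

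We may now assume that $F_q$ has at most one critical point. Then $\tilde\rho(q)<\infty$: this follows from compactness if there is none, and from the failure of (S3) if there is one.

\emph{Step 2: a conical modification.}
For $x\in F_q\cap\inte\Lambda$ and small $r$, define $Q^r=Q$ outside $B(x,r)$ and
\[
Q^r(x+sv)=q+s\,\big(Q(x+v)-q\big),\qquad |v|=r,\quad 0\le s\le1 .
\]
Write $Q(x+v)=q+J_Q(x)v+e(v)$. The Lipschitz constant $\omega(r)$ of $e$ on $\bar B(0,r)$ tends to $0$. The modification preserves the affine part and replaces $e(v)$ by $(|v|/r)\,e(rv/|v|)$, which is $2\omega(r)$-Lipschitz. Hence $\|Q^r-Q\|_\Lip\to0$.

\emph{Step 3: the case $\tilde\rho(q)>0$.}
Suppose $\|R_j-Q\|_\Lip\to0$, $\eps_j\to0$, and $a_{\eps_j}(R_j)\to a$. By Lemma \ref{lem:slab}, $a\ge\tilde\rho(q)$ and $L_q$ contains some $\kappa$ with $\kappa|_G=\sigma_q/a$. We use this observation three times.

First suppose that $F_q$ has no critical point in $\inte\Lambda$. The density of $\Phi_t\Pi$ is at most $(1+o(1))\rho\chi_{\Phi_t(\Lambda)}$ as $t\to0$. By \eqref{eq:upper},
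\[
\limsup_{\eps\to0}a_\eps(Q\circ\Phi_t)\le(1+o(1))\,\tilde\rho(q).
\]
Thus $K_q\in L_q$. If $F_q$ has a critical point on $\partial\Lambda$, Step 1 gives a second element. Otherwise the failure of (S2) means that $\tau_q(\partial\Lambda)>0$. The density of $\Phi_t^{-1}\Pi$ is continuous on the open set $\Phi_t^{-1}(\inte\Lambda)\supset\Lambda$, and it tends to $\rho$ uniformly on $\Lambda$. Vague convergence gives
\[
\liminf_{\eps\to0}a_\eps(Q\circ\Phi_t^{-1})\ge(1-o(1))\int_\Lambda\rho\,d\tau_q .
\]
The integral exceeds $\tilde\rho(q)$. So $L_q$ contains some $\kappa$ with $\kappa(G)<1$, and $\kappa\ne K_q$.

Now suppose that the unique critical point $x$ lies in $\inte\Lambda$. Then $\tau_q(\Lambda)<\infty$, because $\tilde\rho(q)<\infty$, $\min\rho>0$, and $F_q\cap\partial\Lambda$ is a compact subset of $W$. Fix a small $r_0$, let $A=\Lambda\setminus B(x,r_0)$, and let $V(r,\eps)=|B(x,r)\cap\{Q^r\in B_\eps\}|$. In polar coordinates,
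\[
V(r,\eps)=r\int_0^1s^{n-1}\,\cH^{n-1}\big(\partial B(x,r)\cap Q^{-1}(B_{\eps/s})\big)\,ds .
\]
Averaging over $r$ gives
\[
\frac1{r_0}\int_{r_0}^{2r_0}\frac{V(r,\eps)}{|B_\eps|}\,dr\le2\int_0^1s^{d-1}\,\tau^{\eps/s}(A)\,ds .
\]
By \eqref{eq:upper}, $\tau^\eta(A)$ is bounded over $\eta\in(0,\infty)$ and has upper limit at most $\tau_q(\Lambda)$ as $\eta\to0$. Since $d\ge1$, the right side has upper limit at most $2\tau_q(\Lambda)$ as $\eps\to0$. The region outside $B(x,r)$ contributes at most $\tau^\eps(A)$. So for every small $\eps$ there is an $r\in[r_0,2r_0]$ with
\[
a_\eps(Q^r)\le(3\tau_q(\Lambda)+1)\max\rho .
\]
This bound does not depend on $r_0$. Letting $r_0\to0$, we obtain $\kappa\in L_q$ with $\kappa(G)>0$. It differs from $\delta_x$.

\emph{Step 4: the case $\tilde\rho(q)=0$.}
Here $F_q\cap G$ is empty, and $F_q$ has at least two points because (S1) fails. We show that $\delta_y\in L_q$ for every $y\in F_q$. By Step 1, we may assume that $y$ is not critical.

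The set $F_q\cap\inte\Lambda$ is either empty or a single critical point $x$. Put $R=Q\circ\Phi_t$ in the first case and $R=Q^r\circ\Phi_t$ in the second. In the second case $Q\ne q$ on $\partial B(x,r)$, so $|Q^r(z)-q|\ge c|z-x|$ on $B(x,r)$ for some $c>0$. Since $\Phi_t(\Lambda)$ is a compact subset of $\inte\Lambda$, in both cases $\Pi(R\in B_\eps)=O(\eps^n)$.

Fix $\delta>0$, take $y'\in\inte\Lambda$ near $y$, and put $R'=R+\zeta_{y,\delta}\,(q-R(y'))$. If $r$, $t$, and $|y'-y|$ are small, then $\|R'-Q\|_\Lip\le\delta$, $R'(y')=q$, and $R'$ is a $C^1$ submersion near $y'$. Hence $\Pi(R'\in B_\eps)\ge c'\eps^m$ for small $\eps$. The part of this event outside $B(y,2\delta)$ has probability $O(\eps^n)$. Since $n>m$, letting $\eps\to0$ and then $\delta\to0$ gives $\delta_y\in L_q$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $h$ be Lipschitz, and let $E_1,\dots,E_k$ be compact sets with $\Pi(Q+h\in E_l)>0$. There are polynomial models $R_j$ and numbers $s_j\to0$ with the following properties.
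\begin{itemize}
\item[(i)] $\limsup_j\|R_j-Q\|_\Lip\le\|h\|_\Lip$.
\item[(ii)] $R_j\to Q+h$ uniformly, in every $W^{1,p}$ with $p<\infty$, and locally in $C^1$ on any open subset of $\inte\Lambda$ on which $h$ is $C^1$.
\item[(iii)] $\Pi(\,\cdot\mid R_j\in E_l^{s_j})\to\Pi(\,\cdot\mid Q+h\in E_l)$ in total variation, where $E^s$ is the closed $s$-neighborhood of $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $h$ to $\RR^n$ with the same norm by Kirszbraun's theorem, and mollify it. Approximate the sum of $Q$ and the mollified map by a polynomial map, in $C^1$ on a ball containing $\Lambda$. Adding a small linear map makes the Jacobian have rank $m$ at one point, and hence almost everywhere. This gives models satisfying (i) and (ii).

The events $\{Q+h\in E_l^s\}$ decrease to $\{Q+h\in E_l\}$ as $s\downarrow0$. For all but countably many $s$, the sets $\{\operatorname{dist}(Q+h,E_l)=s\}$ are null. For such $s$, the indicator of $\{R_j\in E_l^s\}$ converges a.e.\ to that of $\{Q+h\in E_l^s\}$. Letting $s_j\to0$ slowly through such values gives (iii).
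\end{proof}

For continuous $f$, put $f^+(q)=\max_{\kappa\in L_q}\kappa(f)$ and $f^-(q)=\min_{\kappa\in L_q}\kappa(f)$. These functions are semicontinuous, since $L_q$ has closed graph. The perturbations above may move a contour far from the points where the TGD lives. The next lemma repairs this by adding pieces of contour of negligible mass near those points.

\begin{lemma}\label{lem:realize}
Let $P=\sum_{l=1}^k\omega_l\delta_{x_l}\in\cP(\Lambda)$ with distinct $x_l$, let $f$ be continuous, and let $\eta>0$. There are a polynomial model $R$ with $\|R-Q\|_\Lip\le\eta$, and probability measures $P_l'$ with densities supported in $\Lambda\cap B(x_l,\eta)$, such that $P'=\sum\omega_lP_l'$ satisfies
\[
S(R,\Pi,RP')(f)\ge P(f^+\circ Q)-\eta .
\]
\end{lemma}

\begin{proof}
Put $q_l=Q(x_l)$. Let $\delta>0$ be small compared with $\eta$, the distances between the $x_l$, and the distances between distinct $q_l$.

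\emph{Step 1: one model for all the contours.}
For each distinct value $q$ among the $q_l$, choose $h_{q,j}$ and $E_{q,j}$ whose slabs converge to a maximizer for $f^+(q)$. Fix $s>0$ so that the balls $B(q,2s)$ are disjoint, and put $h_j=\sum_q(\zeta_{q,s}\circ Q)\,h_{q,j}$. Then $\|h_j\|_\Lip\to0$. For large $j$, the events $\{Q+h_j\in E_{q,j}\}$ and $\{Q+h_{q,j}\in E_{q,j}\}$ coincide, because $|Q-q|<s$ on both.

By Lemma \ref{lem:poly}, there is a polynomial model $R_0$ with $\|R_0-Q\|_\Lip\le\delta^2/2$ that has, for each $q$, a slab over a subset of $B(q,\delta^2/2)$ on which the mean of $f$ exceeds $f^+(q)-\delta$. Let $p$ and $p_f$ be the densities of $R_0\Pi$ and $R_0(f\Pi)$. The mean of $f$ on a slab is a weighted average of $p_f/p$. So there are common Lebesgue points $q_l'$ of $p$ and $p_f$, depending only on $q_l$, with
\begin{equation}\label{eq:lebesgue}
|q_l'-q_l|\le\delta^2/2,\qquad p(q_l')>0,\qquad p_f(q_l')/p(q_l')>f^+(q_l)-\delta .
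\end{equation}

\emph{Step 2: attaining the value $q_l'$ near $x_l$.}
We use the penalization from Ekeland's principle \cite{Ekeland}. Let $z_l$ minimize $|R_0(y)-q_l'|+\delta|y-x_l|$ over $y\in\Lambda$, and put $w_l=R_0(z_l)-q_l'$. The value of this function at $x_l$ is at most $\delta^2$. Hence $|z_l-x_l|\le\delta$ and $|w_l|\le\delta^2$. By minimality,
\[
|R_0(y)-q_l'|\ge|w_l|-\delta|y-z_l|\qquad(y\in\Lambda).
\]
Let $O_l=B(z_l,|w_l|/(2\delta))$, which is empty if $w_l=0$. These balls are disjoint. Define
\[
R_1(y)=R_0(y)-w_l\big(1-2\delta|y-z_l|/|w_l|\big)\quad\text{on }O_l,
\]
and $R_1=R_0$ elsewhere. Then $R_1-R_0$ is $2\delta$-Lipschitz, $R_1(z_l)=q_l'$, and
\begin{equation}\label{eq:touch}
|R_0(y)-q_l'|\ge|w_l|/2,\qquad|R_1(y)-q_l'|\ge\delta|y-z_l|\qquad(y\in O_l\cap\Lambda).
\end{equation}

\emph{Step 3: attaining an open set of values.}
Choose surjective affine maps $T_l$ with $T_l(z_l)=q_l'$ and $\|J_{T_l}-J_{R_0}(z_l)\|\le\delta$. Put
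\[
R_2=R_1+\sum_l\zeta_{z_l,r}\,(T_l-R_1).
\]
The map $T_l-R_1$ vanishes at $z_l$ and is $4\delta$-Lipschitz near it. So $\|R_2-Q\|_\Lip\le C\delta$ for small $r$, where $C$ depends only on $\zeta$.

Since $\partial\Lambda$ is Lipschitz, there is an open ball $\beta_l$ of radius $cr$ whose closure lies in $B(z_l,r)\cap\inte\Lambda$. The open set $T_l(\beta_l)$ contains a closed ball $E_l$ of radius $c'r$, and $E_l\subset B(q_l',C'r)$. The positive constants $c,c',C'$ do not depend on $r$.

For small $r$, the events $\{R_2\in E_l\}$ and $\{R_0\in E_l\}$ differ only within distance $O(r)$ of the points $z_1,\dots,z_k$. To see this, note that $R_2=R_1$ outside the balls $B(z_j,2r)$, and $R_1=R_0$ outside the $O_j$. If $q_j\ne q_l$, neither $R_0$ nor $R_1$ takes a value in $E_l$ on $O_j\cap\Lambda$. If $q_j=q_l$, then \eqref{eq:touch} shows that $R_0\notin E_l$ on $O_j\cap\Lambda$, and that $R_1(y)\in E_l$ forces $|y-z_j|\le C'r/\delta$ there.

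The two events therefore differ by probability $O(r^n)$. On the other hand, $\Pi(R_0\in E_l)\sim p(q_l')|E_l|$ has order $r^m$, and $m<n$. By the Lebesgue point property, $\Pi(f\mid R_2\in E_l)\to p_f(q_l')/p(q_l')$ as $r\to0$. Using \eqref{eq:lebesgue}, fix $r$ so that these means exceed $f^+(q_l)-\delta$.

\emph{Step 4: the TGD.}
Apply Lemma \ref{lem:poly} to $R_2$. We obtain a polynomial model $R$ with $\|R-Q\|_\Lip\le\eta$ and slightly larger balls $E_l'$ with $\Pi(f\mid R\in E_l')>f^+(q_l)-\delta$. We can take $R$ as close as we wish to $T_l$ in $C^1(\bar\beta_l)$. So we may also assume that $R$ is a submersion on $\beta_l$ and that $R(\beta_l)\supset E_l'$.

Let $\nu_l$ be the pushforward of $\Pi(\,\cdot\mid R\in E_l')$ by $R$. The pushforward of $\Pi(\,\cdot\mid\beta_l)$ has positive density on $R(\beta_l)$, so $P_l'=S(R,\Pi(\,\cdot\mid\beta_l),\nu_l)$ is defined. It has a density, is carried by $\beta_l$, and satisfies $RP_l'=\nu_l$. Finally,
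\[
S(R,\Pi,RP')=\sum_l\omega_l\,\Pi(\,\cdot\mid R\in E_l'),
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemma \ref{lem:two}, the unstable values lie in the union of the Borel sets $\{f^+>f^-\}$, as $f$ ranges over a countable dense subset of $C(\Lambda)$. So $P^*(f^+\circ Q)>P^*(f^-\circ Q)$ for some $f$. By the law of large numbers, there are empirical measures $P^{(i)}\wto P^*$ with $P^{(i)}(f^\pm\circ Q)\to P^*(f^\pm\circ Q)$.

Apply Lemma \ref{lem:realize} to $P^{(i)}$, the function $(-1)^if$, and $\eta=1/i$. This gives polynomial models $Q_i\to Q$ in $C^1(\Lambda)$ and TGDs $P_i\wto P^*$ with densities. These TGDs are admissible since $\rho>0$. Their solutions satisfy
\[
\limsup_i\hat P_i(f)\ge P^*(f^+\circ Q)>P^*(f^-\circ Q)\ge\liminf_i\hat P_i(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Contours are Lebesgue null. So $P^*$ is a weak limit of finite mixtures $\sum\omega_l\delta_{x_l}$ for which the values $q_l=Q(x_l)$ are distinct. For such a mixture, put $h=\sum_l\zeta_{x_l,r}\,(q_l-Q)$. For small $r$, the norm $\|h\|_\Lip$ is bounded by a constant depending only on $Q$ and $\zeta$. Also $h\to0$ uniformly and in every $W^{1,p}$, $p<\infty$, as $r\to0$.

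For small $r$, the event $\{Q+h=q_l\}$ contains $\Lambda\cap B(x_l,r)$ and is null outside $B(x_l,2r)$. Lemma \ref{lem:poly} and a diagonal argument now give polynomial models $Q_i$, and mixtures $P_i$ of their slabs, with $P_i\wto P^*$. The $Q_i$ are uniformly Lipschitz and converge to $Q$ uniformly and in every $W^{1,p}$. By interpolation they converge in every $C^{0,\alpha}$, $\alpha<1$. Each $P_i$ is its own solution.
\end{proof}

\subsection{Smoothness and Scalar Outputs}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
(a) Bates' version of Sard's theorem \cite{Bates} states that the critical values of a $C^{n-m,1}$ map $\RR^n\to\RR^m$ form a Lebesgue null set. Since $|\Lambda\setminus G|=0$, the co-area formula gives $\cH^d(F_q\cap W\setminus G)=0$ for a.e.\ $q$. Hence $Q\Pi$-almost every value satisfies (S2).

(b) We use a Cantor set construction in the style of Whitney \cite{Whitney} and Grinberg \cite{Grinberg}. Put $N=d+1$ and $b=2^{-N}$. Since $d+\alpha<N$, there is a $\gamma\in(0,1/2)$ with $b<\gamma^{d+\alpha}$. Let $C\subset[0,1]$ be the null Cantor set obtained by repeatedly keeping the two end intervals of relative length $\gamma$.

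Let $v\ge0$ be smooth and positive exactly on $(\gamma,1-\gamma)$, with integral $1-2b$. For $k\ge0$, put
\[
v_k(t)=(b/\gamma)^k\sum_Iv\big((t-t_I)/\gamma^k\big),
\]
where $t_I$ runs over the left endpoints of the $2^k$ intervals of generation $k$. Then $\|v_k\|_{C^{j-1}}=O((b/\gamma^j)^k)$ for $j=d,d+1$. By interpolation, $\|v_k\|_{C^{d-1,\alpha}}=O((b/\gamma^{d+\alpha})^k)$. Hence $u(t)=\int_0^t\sum_kv_k$ is of class $C^{d,\alpha}$, and $u'>0$ on $[0,1]\setminus C$.

The function $u$ increases by $b^k$ across each interval of generation $k$. At the point of $C$ with binary address $(e_k)_{k\ge0}$, it therefore equals $(1-b)\sum_ke_kb^k$. Define
\[
g(\lambda_1,\dots,\lambda_N)=\frac1{2^N-1}\sum_{j=1}^N2^{j-1}u(\lambda_j),\qquad Q=(g,\lambda_{N+1},\dots,\lambda_n).
\]
Then $Q$ has rank $m$ almost everywhere on the cube. On $C^N$ we have $g=\sum_kD_kb^{k+1}$ with arbitrary digits $D_k\in\{0,\dots,2^N-1\}$. Thus $g(C^N)=[0,1]$ and $\cD=[0,1]^m$.

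The points $x\in C^N$ whose coordinates are all left endpoints of gaps are dense in $C^N$, so their values $g(x)$ are dense in $[0,1]$. Since $v$ vanishes to infinite order at $\gamma$, at each such point $0\le g-g(x)\le O(t^{N+1})$ on $x+[0,t]^N$. This cube has volume $t^N$. The density of the law of $g$ is therefore essentially unbounded near $g(x)$. It follows that $\bar\rho=\infty$ on all of $\cD$. For $P^*$ with a density, Theorem \ref{thm:fixed} applies with $\Delta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
(a) We first note a planar bound. Let $\phi$ be $C^2$ on a closed disc $D$, with Hessian at least $cI$, $c>0$. Use polar coordinates centered at the minimizer of $\phi$ on $D$. Along each ray in $D$ we have $\partial_t\phi\ge ct$, so $\int\chi_E(\phi)\,t\,dt\le|E|/c$. Hence $|D\cap\phi^{-1}(E)|\le2\pi|E|/c$ for every Borel set $E$.

Let $\kappa$ and $a\ge\tilde\rho(q)>0$ be as in the proof of Theorem \ref{thm:main}(a), and let $x\in Z_q$. By (H), there are a plane and a ball $B(x,r_0)$ such that, throughout the ball and for all large $i$, the Hessians of $Q_i$ are uniformly definite on the plane. Apply the planar bound to $\pm Q_i$ on the translates of this plane. Fubini's theorem gives
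\[
|B(z,r)\cap\{Q_i\in E_i\}|\le Cr^{n-2}|E_i|\qquad\text{whenever }B(z,r)\subset B(x,r_0).
\]
Hence $\kappa(B(z,r))\le C'r^{n-2}$ for these balls. Since $\cH^{n-2}(Z_q)=0$, it follows that $\kappa(Z_q)=0$.

Lemma \ref{lem:slab} gives $\kappa|_W\ll\tau_q$, so $\kappa(G)=1$. The same lemma then forces $a=\tilde\rho(q)<\infty$ and $\kappa=K_q$. Taking $Q_i=Q$ and $\Pi_i=\Pi$ proves the finiteness claim. Lemma \ref{lem:mix} completes the proof as before.

(b) We use the notation $B_\eps$ and $a_\eps$ from Lemma \ref{lem:two}. Suppose first that the Hessian at some $x\in Z_q$ has at most one eigenvalue of each sign. In suitable affine coordinates, the second-order Taylor polynomial $T$ at $x$ is $q$, $q\pm y_1^2$, or $q+y_1y_2$. In each case $|B(x,r)\cap T^{-1}(B_\eps)|/\eps\to\infty$ as $\eps\to0$.

The maps $Q+\zeta_{x,r}(T-Q)$ tend to $Q$ in $C^2$ as $r\to0$. So there are $Q_i\to Q$ in $C^2$ and $\eps_i\to0$ with $a_{\eps_i}(Q_i)\to\infty$. By Sard's theorem for $\nabla Q_i$, adding an arbitrarily small linear form makes all critical points nondegenerate, and so makes $Q_i$ a model. The divergence of $a_{\eps_i}(Q_i)$ is preserved if we double $\eps_i$. The slabs over $B_{\eps_i}$ are solutions for data tending to $\delta_q$. By Lemma \ref{lem:slab}, their cluster points give no mass to $G$.

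Suppose next that $\cH^{n-2}(Z_q)>0$. For small $t$, a maximal $2t$-separated subset of $Z_q$ then has at least $ct^{2-n}$ points. So the $t$-neighborhood $N_t$ of $Z_q$ has volume at least $c't^2$. By Taylor's theorem, $Q(N_t)\subset B_\eps$ with $\eps=Ct^2$. If the slabs $\Pi(\,\cdot\mid Q\in B_\eps)$ converged to $K_q$, Lemma \ref{lem:slab} would give $a_\eps(Q)\to\tilde\rho(q)<\infty$. The mass that the slabs give to $N_t$ would then be bounded below, and the limit would charge $Z_q$. This contradicts $K_q(Z_q)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
Each of the following holds for almost every $\theta$.
\begin{itemize}
\item[(i)] The critical points of $Q^\theta$ in $\Lambda$ are nondegenerate, and hence finite in number. This is Sard's theorem for the $C^1$ map $\nabla Q$.
\item[(ii)] $Q^\theta$ has a unique maximizer and a unique minimizer on $\Lambda$. Indeed, every maximizer is a subgradient of the convex function $\theta\mapsto\max_\Lambda Q^\theta$, which is differentiable a.e. Minimizers are treated in the same way.
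\item[(iii)] Every contour of $Q^\theta$ meets $\partial\Lambda$ in an $\cH^{n-1}$-null set. Indeed, for $x\ne y$ the set $\{\theta:Q^\theta(x)=Q^\theta(y)\}$ is null. By Fubini's theorem, for a.e.\ $\theta$ the pushforward of the finite measure $\cH^{n-1}|_{\partial\Lambda}$ by $Q^\theta$ has no atoms.
\end{itemize}
Fix such a $\theta$. By (ii), the two extreme values satisfy (S1). Let $q$ be any other value. Removing the finitely many critical points leaves $\inte\Lambda$ connected, and $Q^\theta-q$ takes both signs on what remains. So the contour meets $G$, and $\tilde\rho(q)>0$. Since $n\ge3$, a nondegenerate Hessian has two eigenvalues of the same sign, and finite sets are $\cH^{n-2}$-null. Thus (H) holds. Together with (iii), this shows that Theorem \ref{thm:scalar}(a) applies at $q$.
\end{proof}

\section{Conditioning on Shrinking Sets}\label{app:slabs}

These lemmas use only Assumptions \ref{a:domain}--\ref{a:prior}. They adapt Tjur's conditioning on shrinking sets \cite{Tjur} to a varying map. The first is a change of variables argument, related to the convergence theorems for image measures in \cite{ABP}.

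\begin{lemma}\label{lem:local}
Let $h_i\colon\RR^n\to\RR^m$ tend to $0$ uniformly, with Lipschitz constants tending to $0$. Let $E_i\to q$ be Borel sets of positive measure. Then the measures
\[
\tau^i(A)=|A\cap\{Q+h_i\in E_i\}|/|E_i|
\]
converge vaguely to $\tau_q$ on $W$.
\end{lemma}

\begin{proof}
By a partition of unity, it suffices to test against a continuous $g$ supported in a small neighborhood of a point $x\in W$. Choose a linear map $\ell\colon\RR^n\to\RR^d$ such that $\Psi=(Q,\ell)$ has invertible Jacobian at $x$. Using a cutoff, modify $\Psi$ outside a small neighborhood of $x$ so that it differs from its affine approximation at $x$ by a compactly supported map of small $C^1$ norm.

Then $\Psi$ is a $C^1$ diffeomorphism of $\RR^n$. For large $i$, the map $\Psi_i=\Psi+(h_i,0)$ is a bi-Lipschitz homeomorphism of $\RR^n$, by the contraction principle. Moreover $\Psi_i^{-1}\to\Psi^{-1}$ uniformly, and $\det J_{\Psi_i}\to\det J_\Psi$ in $L^\infty$. Hence
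\[
u_i=\frac{g}{|\det J_{\Psi_i}|}\circ\Psi_i^{-1}\ \longrightarrow\ u=\frac{g}{|\det J_\Psi|}\circ\Psi^{-1}
\]
in $L^\infty$, with uniformly bounded supports. Since $u$ is continuous, a change of variables gives
\[
\tau^i(g)=\frac1{|E_i|}\int_{E_i}\int_{\RR^d}u_i(q',z)\,dz\,dq'\ \longrightarrow\ \int_{\RR^d}u(q,z)\,dz .
\]
The parametrization $z\mapsto\Psi^{-1}(q,z)$ has area element $\sqrt{\det J_QJ_Q^T}/|\det J_\Psi|$ on the support of $g$. So the last integral equals $\tau_q(g)$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $Q_i$ and $\rho_i$ satisfy \eqref{eq:conv}, where the $Q_i$ need not be models. Let $E_i\to q$ be Borel sets of positive measure, and put $a_i=\Pi_i(Q_i\in E_i)/|E_i|$. Then $\liminf_ia_i\ge\tilde\rho(q)$.

Suppose further that $a_i\to a\in(0,\infty]$ and $\Pi_i(\,\cdot\mid Q_i\in E_i)\wto\kappa$. Then $\kappa|_G=\sigma_q/a$. If $\rho$ is bounded, then also $\kappa|_W\le(\sup\rho)\,\tau_q/a$. When $a=\infty$, both right sides are read as the zero measure.
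\end{lemma}

\begin{proof}
Extend $h_i=Q_i-Q$ to $\RR^n$ with the same norm, and let $\tau^i$ be as in Lemma \ref{lem:local}. The measure $\xi_i=\rho_i\chi_\Lambda\tau^i$ has mass $a_i$, and the slab is $\xi_i/a_i$. Given $x\in G$ and $\eta>0$, choose an open ball $B\subset W\cap\inte\Lambda$ about $x$ on which $|\rho_i-\rho(x)|\le\eta$ for all large $i$. Then also $|\rho-\rho(x)|\le\eta$ on $B$. Countably many such balls cover $G$.

Consider a subsequence along which $a_i\to a<\infty$ and $\xi_i\wto\xi$. Lemma \ref{lem:local} gives $|\xi-\rho(x)\tau_q|\le\eta\tau_q$ as measures on $B$. Hence $|\xi-\rho\tau_q|\le2\eta\tau_q$ on each such ball, and so on $G$. Letting $\eta\to0$ gives $\xi|_G=\sigma_q$. This proves $a\ge\tilde\rho(q)$, and it proves the formula for $\kappa|_G$ when $0<a<\infty$.

If $a=\infty$, the slab is at most $(\rho(x)+\eta)\tau^i/a_i$ on $B$. So $\kappa(B)=0$, and hence $\kappa(G)=0$. The last claim follows from $\xi_i\le(\sup\rho_i)\tau^i$ and Lemma \ref{lem:local}.
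\end{proof}

\begin{lemma}\label{lem:mix}
Let $\nu_i\wto\nu$ be admissible for models $Q_i$ and priors $\Pi_i$ with densities. Let $f\in C(\Lambda)$, and let $\phi$ be $\nu$-integrable. Suppose that, for $\nu$-a.e.\ $q$, every sequence of balls $E_i\to q$ with $\Pi_i(Q_i\in E_i)>0$ satisfies
\[
\liminf_i\Pi_i(f\mid Q_i\in E_i)\ge\phi(q).
\]
Then $\liminf_iS(Q_i,\Pi_i,\nu_i)(f)\ge\nu(\phi)$.
\end{lemma}

\begin{proof}
Let $p_i$ and $p_{i,f}$ be the densities of $Q_i\Pi_i$ and $Q_i(f\Pi_i)$, and put $\phi_i=p_{i,f}/p_i$. Then $|\phi_i|\le\max|f|$ $\nu_i$-a.e., and $S(Q_i,\Pi_i,\nu_i)(f)=\nu_i(\phi_i)$ by \eqref{eq:solution}.

By Skorokhod's representation theorem, there are $Y_i\sim\nu_i$ and $Y\sim\nu$ with $Y_i\to Y$ almost surely. By admissibility, almost surely each $Y_i$ is a Lebesgue point of $p_i$ and $p_{i,f}$ with $p_i(Y_i)>0$. For such an outcome, choose balls $E_i$ about $Y_i$, of radius at most $1/i$, with
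\[
|\Pi_i(f\mid Q_i\in E_i)-\phi_i(Y_i)|\le1/i .
\]
Then $E_i\to Y$, so $\liminf_i\phi_i(Y_i)\ge\phi(Y)$ almost surely. Fatou's lemma gives the claim.
\end{proof}

\end{document}
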